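# Scheduling Beats Mixing: The Exact Logarithmic Regret of Joint Configuration Selection and Admission Control on Regular Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the select–observe–admit problem of Shen et al. (2026). In each of $T$ periods, a decision maker selects one of $K$ configurations, observes a request from that configuration's distribution, and accepts or rejects it under resource budgets. The known regret bound is $\tilde O(\sqrt{KT})$. We determine the optimal regret, with its leading constant, on **regular** instances: those with bounded and locally continuous reward densities, positive curvature, and a non-degenerate saddle point. One algorithm has regret at most $(\kappa+o(1))\log T$ on every regular instance, and $\kappa$ is the smallest upper semicontinuous constant that any policy can guarantee on this class. It is a Lai–Robbins term plus the values of **two deterministic scheduling problems**.

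The order in which configurations are used therefore matters. A policy whose selection frequencies converge can be optimal only if an explicit matrix satisfies **Kolmogorov's reversibility criterion**. With three or more active configurations, the criterion fails for almost all curvature matrices. Cycling through the configurations in geometrically growing blocks then beats every fixed mixture, on some regular instances by a factor of $K/5$.

## 1 Introduction

A system that can change its configuration controls both which requests it sees and which of them it serves. Shen, Xu, Glynn, Ye and Jaillet (2026) model this with a **select–observe–admit** protocol, which joins the arm selection of bandits with knapsacks (BwK) to the admission control of online linear programming (OLP). They show that a fluid oracle that mixes configurations bounds every online policy. They also show that sampling from an optimistic estimate of the oracle's mixture gives $\tilde O(\sqrt{KT})$ regret.

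Two questions remain. How far is the oracle from the best online policy, and what does learning really cost? Each layer alone admits logarithmic regret under standard regularity conditions. One might expect the same for the two layers together, with the optimum attained by tracking the oracle's mixture and price. We show that the rate is indeed logarithmic, but that tracking a mixture is in general not optimal.

The reason is the coupling of the layers. The budget fixes how often each configuration is used over the horizon, but leaves the order free. The admission price is learned from all configurations, and they differ in how much a pricing error hurts them. It pays to run a configuration just after those whose data it depends on most. When these dependencies form a cycle, it pays to keep going around the cycle.

**Main Contributions.** All results concern regular instances (Section 3.1), with the instance fixed and $T\to\infty$.

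1. **The gap to the fluid oracle.** The best policy that knows the distributions earns the fluid value minus $(\kappa_{\rm cl}+o(1))\log T$. Here $\kappa_{\rm cl}$ is the value of a scheduling problem for the end of the horizon (Theorem 3).

2. **The optimal regret.** Without knowing the distributions, our algorithm has regret at most $(\kappa_{\rm ex}+\kappa_{\rm op}+\kappa_{\rm cl}+o(1))\log T$. The first term pays for ruling out inactive configurations, and the second for learning the price. No policy guarantees a smaller upper semicontinuous constant on the regular instances (Theorem 4).

3. **When mixing suffices.** A fixed mixture attains $\kappa_{\rm op}$ if and only if a sensitivity matrix is reversible. Otherwise every policy with convergent selection frequencies is suboptimal in the sense of Theorem 4. The loss can be a factor linear in $K$ (Theorem 5).

## 2 Related Work

**Bandits with knapsacks.** BwK is due to Badanidiyuru et al. (2018). Logarithmic bounds under non-degeneracy were obtained by Flajolet and Jaillet (2015), Sankararaman and Slivkins (2021), and Li, Sun and Ye (2021). Our regret decomposition extends that of the last paper, from which we also take the plan of identifying the optimal arms first. BwK has no admission decision, so it has no counterpart of our two scheduling terms. Vera et al. (2021) treat a related probing problem with known, finitely supported distributions.

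**Online linear programming.** Logarithmic regret with continuous valuations goes back to Lueker (1998). Li and Ye (2022) added learning, Bray (2024) proved the order $\Theta(\log T)$ and the asymptotic normality of dual prices, and Chen and Wang (2025) relaxed the fluid regularity conditions. Re-solving the fluid problem is optimal to high order in several single-layer models (Wang and Wang, 2022; Arlotto et al., 2026). Our last stage adapts the martingale analysis of re-solving (Jasin and Kumar, 2012). The matching lower bound uses a dual martingale, in the spirit of Brown et al. (2010).

**Asymptotically optimal sampling.** The constant $\kappa_{\rm ex}$ is that of Lai and Robbins (1985) and Burnetas and Katehakis (1996), in the dual form of Honda and Takemura (2010). We attain it with a universal-portfolio test (see Orabona and Jun, 2024). Logarithmic cumulative estimation costs are classical (Clarke and Barron, 1990). Optimal sampling is usually described by a static allocation that the learner tracks (Garivier and Kaufmann, 2016; Xu et al., 2026). Frequencies can fail to converge as a side effect of an algorithm (Kalvit and Zeevi, 2021), whereas here optimality forces it. That cycling can beat a steady state is a theme of periodic control (Bittanti et al., 1973). For Kolmogorov's criterion, see Kelly (1979).

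**Our positioning.** The closest work is Shen et al. (2026), whose bound needs weaker assumptions than ours. To our knowledge, the scheduling constants, their optimality, and the reversibility criterion for mixing are new.

## 3 Model

**Two-layer decision model.** There are $K$ configurations and $d$ resources, with total budget $Tb$ for some $b\in(0,\infty)^d$. In period $t$ the decision maker selects $\theta_t$, observes an independent draw $(r_t,a_t)\in[0,1]\times[0,1]^d$ from $\mathcal D_{\theta_t}$, and chooses $x_t\in\{0,1\}$. We require $\sum_t a_tx_t\le Tb$ almost surely.

We fix $K,d,b$ and call $\nu=(\mathcal D_\theta)_\theta$ an instance. Policies may be randomized and may depend on $T$. To *admit at price $p$* is to accept exactly when $r_t>\langle p,a_t\rangle$ and the request fits.

Let $g_\theta(p)=\mathbb E_\theta(r-\langle p,a\rangle)_+$ and $h_\theta(p)=\mathbb E_\theta[a\mathbf 1\{r>\langle p,a\rangle\}]$. The switching-aware fluid value and the regret are
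$$V=\max_{w\in\Delta_K}\min_{p\ge0}\Big\{\langle p,b\rangle+\sum_\theta w_\theta g_\theta(p)\Big\},\qquad \mathrm{Reg}(T)=TV-\mathbb E\sum_t r_tx_t. \tag{1}$$
For continuous valuations, Shen et al. (2026) show that $(w,p)$ is a saddle point exactly when two conditions hold: $w$ is supported on $\arg\max_\theta g_\theta(p)$, and $\sum_\theta w_\theta h_\theta(p)\le b$ with equality wherever $p_j>0$.

Fix a saddle point $(w^\star,p^\star)$ and put
$$\lambda=\max_\theta g_\theta(p^\star),\qquad \Delta_\theta=\lambda-g_\theta(p^\star),\qquad h_\theta=h_\theta(p^\star).$$
The **active** configurations are $A=\{\theta:\Delta_\theta=0\}$, labeled $1,\dots,m$. The **slack** resources are $J=\{j:p_j^\star=0\}$. The other $d'$ resources are **scarce**.

### 3.1 Assumptions

**Assumption 1 (Smooth Valuations).** Under each $\mathcal D_\theta$, $r$ has a uniformly bounded conditional density $f_\theta(\cdot\mid a)$. For each $p$ near $p^\star$, this density is almost surely continuous at $\langle p,a\rangle$.

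**Assumption 2 (Curvature).** The matrix $H_\theta=\mathbb E_\theta[aa^\top f_\theta(\langle p^\star,a\rangle\mid a)]$ is positive definite for $\theta\in A$.

**Assumption 3 (Non-degeneracy).** We have $w_i^\star>0$ for $i\in A$, and $\sum_i w^\star_ih_{ij}<b_j$ for $j\in J$. The scarce parts of $h_1,\dots,h_m$ are affinely independent.

An instance satisfying these assumptions is **regular**. Its saddle point is unique: Assumption 2 makes $p^\star$ the only minimizer against $w^\star$, and Assumption 3 then determines $w^\star$. Also $p^\star\ne0$ and $0<\lambda<1$.

We say $\nu_k\to\nu$ if all likelihood ratios $d\mathcal D_{k,\theta}/d\mathcal D_\theta$ tend to $1$ uniformly. Slack resources do not enter the constants. *Unless they are mentioned, we delete their coordinates from all vectors and matrices.*

## 4 The Regret Constant

### 4.1 Three sources of regret

Let $B_\tau$ be the budget when $\tau$ periods remain, so that $B_0$ is the leftover. Define the admission loss
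$$\ell_t=(r_t-\langle p^\star,a_t\rangle)_+-(r_t-\langle p^\star,a_t\rangle)x_t\ \ge0 .$$

**Lemma 1.** For every policy, $\mathrm{Reg}(T)=\mathbb E\big[\sum_t\Delta_{\theta_t}+\sum_t\ell_t+\langle p^\star,B_0\rangle\big]$.

*Proof.* We have $\sum_t r_tx_t=\sum_t(r_t-\langle p^\star,a_t\rangle)_+-\sum_t\ell_t+\langle p^\star,Tb-B_0\rangle$. Take expectations and use $V=\lambda+\langle p^\star,b\rangle$. ∎

Write $Y=(r-\langle p^\star,a\rangle)_+$ and $Z=(Y,\ a\mathbf 1\{r>\langle p^\star,a\rangle\})$. Let $\Sigma_\theta$ be the covariance of $a\mathbf 1\{r>\langle p^\star,a\rangle\}$ under $\mathcal D_\theta$, and let $H(n)=\sum_{i\in A}n_iH_i$.

**Exploration.** Define
$$\mathcal K_\theta=\sup_{0\le s<1}\mathbb E_\theta\log\Big(1+s\frac{\lambda-Y}{1-\lambda}\Big),\qquad \kappa_{\rm ex}=\sum_{\theta\notin A}\frac{\Delta_\theta}{\mathcal K_\theta}.$$

**Opening.** Early in the horizon the price is poorly known. Errors $(\alpha_i,\beta_i)$ in $(g_i(p^\star),h_i)$ move the saddle point, to first order, by the solution of
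$$\langle h_i,\dot p\rangle+\dot\lambda=\alpha_i\ \ (i\in A),\qquad H(w^\star)\dot p-\sum_i\dot w_ih_i=\sum_iw_i^\star\beta_i,\qquad \sum_i\dot w_i=0. \tag{2}$$
Write this solution as $\dot p=\sum_jP_j(\alpha_j,\beta_j)$, and set
$$\Gamma_j=P_j\,\mathrm{Cov}_j(Z)\,P_j^\top,\qquad M_{ij}=\tfrac12\mathrm{tr}(H_i\Gamma_j),\qquad \psi^{\rm op}_i(n)=\sum_j\frac{M_{ij}}{n_j}.$$
We will see that $\psi_i^{\rm op}(n)$ is the loss from selecting $i$ when each $j$ has been sampled $n_j$ times. Lemma 7 shows that (2) is uniquely solvable and that every $M_{ij}$ is positive.

**Closing.** Late in the horizon, random consumption must be corrected. A shock in a direction $h_i-h_j$ is corrected for free by exchanging selections. The rest requires a price change within
$$S=\{v:\langle v,h_i-h_j\rangle=0\text{ for all }i,j\in A\}.$$
Let the columns of $U$ be a basis of $S$, and set
$$Q(n)=U(U^\top H(n)U)^{-1}U^\top,\qquad \psi^{\rm cl}_i(n)=\tfrac12\mathrm{tr}(\Sigma_iQ(n)),$$
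with $Q=0$ if $S=\{0\}$. Here $\psi_i^{\rm cl}(n)$ is the loss caused by selecting $i$ when $n_j$ selections of each $j$ remain.

### 4.2 The scheduling problem

Let $\psi$ be $\psi^{\rm op}$ or $\psi^{\rm cl}$. A **word** is a sequence $i_1,\dots,i_k$ in $A$, and $N(s)$ is the count vector of its first $s$ letters. A **cycle** is the word $1,\dots,m$. Define
$$\Phi(k)=\min_{i_1,\dots,i_k}\ \sum_{s=1}^k\psi_{i_s}\big(\mathbf 1+N(s-1)\big).$$
The sum is the word's **cost**. Opening words are read forward from the first period, and closing words backward from the last.

**Lemma 2.**

(a) The limit $\lim_k\Phi(k)/\log k$ exists and is finite.

(b) Appending $k$ cycles to a word of length $k$ and cost $O(\log k)$ adds $O(\log\log k)$ to its cost.

(c) For $L\ge2$, every word of length $k$ has $\sum_s\psi_{i_s}(L\mathbf 1+N(s-1))\ge\Phi(k)-O(\log L)$.

We call the two limits $\kappa_{\rm op}$ and $\kappa_{\rm cl}$, and put
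$$\kappa(\nu)=\kappa_{\rm ex}+\kappa_{\rm op}+\kappa_{\rm cl}.$$

### 4.3 The gap to the oracle

**Theorem 3 (Value of the Optimal Online Policy).** On every regular instance, the best policy that knows the distributions has expected reward $TV-(\kappa_{\rm cl}+o(1))\log T$.

*Remark.* If $m=d'+1$, then $S=\{0\}$ and $\kappa_{\rm cl}=0$. If $S$ is spanned by one vector $v$, then
$$\kappa_{\rm cl}=\min_{i\in A}\frac{v^\top\Sigma_iv}{2\,v^\top H_iv}.$$
Indeed, $\psi^{\rm cl}_i(n)$ is this ratio times $v^\top H_iv/v^\top H(n)v$, and the latter factors sum to $\log k+O(1)$ along every word. In this case one should save the configuration with the smallest ratio for the end.

## 5 Algorithm: Screen–Open–Close

### 5.1 Algorithm Details

The *empirical problem* on a set of configurations is (1), restricted to that set, with empirical distributions. Hats denote estimates. Put
$$L=\lceil\log^4T\rceil,\qquad T_1=\lceil T/\sqrt{\log T}\rceil,\qquad \varepsilon_T=\log^{-1/4}T.$$
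If a step is undefined, the algorithm rejects all remaining requests.

**Stage 1 (Screening).**

1. Select each configuration $\lceil\sqrt{\log T}\rceil$ times, rejecting all requests. Let $\tilde A$ be the support of an empirical saddle mixture.
2. Select the members of $\tilde A$ in rounds until each has $L$ samples. In each round, admit at the current empirical price on $\tilde A$. Let $\tilde p$ be the final price and $\tilde\lambda=\max_{i\in\tilde A}\hat g_i(\tilde p)$.
3. For each $\theta\notin\tilde A$, select $\theta$ and admit at $\tilde p$ until its new surpluses $Y_l=(r_l-\langle\tilde p,a_l\rangle)_+$ satisfy
$$\int_0^1\prod_l\Big(1+s\frac{\tilde\lambda-Y_l}{1-\tilde\lambda}\Big)ds\ \ge\ T. \tag{3}$$
Give up after $L$ selections.
4. If a test gave up, take $L$ new samples of every configuration, rejecting them, and solve the full empirical problem on these. Otherwise keep the solution of step 2. Read $A$ and $J$ off this solution. From the same samples, estimate $h_i$ and $\mathrm{Cov}_i(Z)$, and estimate $H_i$ by symmetrized difference quotients of $\hat h_i(\cdot)$ with step $1/\log T$.

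**Stage 2 (Opening).** Run $L$ cycles at the Stage 1 price. Then run a word of length $T_1$ with the least estimated opening cost, followed by $T_1$ cycles. After the first $L$ cycles, admit at the empirical price computed from the Stage 2 samples so far. Let $\hat p,\hat w$ and $\hat h_i=\hat h_i(\hat p)$ be the final estimates, and define $\hat S,\hat Q$ from $\hat h_i,\hat H_i$.

**Stage 3 (Closing).** Let $i_1,\dots,i_{T_1}$ be a word with the least estimated closing cost. Plan the mixtures
$$\pi_\tau=(1-\varepsilon_T)e_{i_\tau}+\varepsilon_T\mathbf 1/m\ \ (\tau\le T_1),\qquad \pi_\tau=\hat w\ \ (\tau>T_1),$$
and let $q_\tau=\sum_{s\le\tau}\pi_s$. When $\tau$ periods remain, solve
$$B_\tau=\sum_i(q_{\tau,i}+\tau y_i)\hat h_i+\hat H(q_\tau)v,\qquad \sum_iy_i=0,\quad v\in\hat S. \tag{4}$$
If $\tau\le1/\varepsilon_T$ or $|y|+|v|>\varepsilon_T/m$, **halt** and reject all remaining requests. Otherwise select from $\pi_\tau+y$ and admit at $\hat p-v$.

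Optimal words can be found by dynamic programming over count vectors, in time polynomial in $T$ for fixed $m$.

### 5.2 Theoretical Results

**Theorem 4 (Main Theorem: Optimal Regret).** The function $\kappa$ is continuous on the regular instances.

(i) Screen–Open–Close has $\limsup_T\mathrm{Reg}(T)/\log T\le\kappa(\nu)$ at every regular $\nu$.

(ii) Suppose a policy has $\limsup_T\mathrm{Reg}(T)/\log T\le\gamma(\nu)$ at every regular $\nu$, where $\gamma$ is finite and upper semicontinuous. Then $\gamma\ge\kappa$.

Semicontinuity is the usual way to exclude superefficiency at isolated instances. By Theorem 3, the optimal constant against the best informed online policy is $\kappa_{\rm ex}+\kappa_{\rm op}$, in the same sense.

*Proof sketch.* The three stages cost $\kappa_{\rm ex}$, $\kappa_{\rm op}$ and $\kappa_{\rm cl}$ times $\log T$. For (ii), we bound three disjoint parts of Lemma 1: inactive selections, admission losses in the first half of the horizon, and admission losses in the second half. The last two bounds are expressed through the policy's realized word, so adaptive ordering cannot beat the best deterministic word. Full proofs are in Appendices C and D.

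## 6 When Does Mixing Suffice?

Let $N(t)$ count a policy's selections in the first $t$ periods. The policy **settles** at an instance if there is a $w\in\Delta_K$ such that, for every $\delta>0$,
$$\max_{T^\delta\le t\le T/2}|N(t)/t-w|\to0\quad\text{in probability}.$$
The limit may depend on the instance and need not be $w^\star$. Define
$$\kappa_{\rm mix}=\min_{w>0}\sum_{i,j\in A}M_{ij}\frac{w_i}{w_j}.$$

**Theorem 5 (Mixing versus Scheduling).** Let $\nu$ be regular.

(i) If the policy in Theorem 4(ii) settles at every regular instance near $\nu$, then $\gamma(\nu)\ge\kappa_{\rm ex}+\kappa_{\rm mix}+\kappa_{\rm cl}$.

(ii) We have $\kappa_{\rm op}\le\kappa_{\rm mix}$, with equality if and only if
$$M_{ij}M_{jk}M_{ki}=M_{ik}M_{kj}M_{ji}\quad\text{for all }i,j,k\in A. \tag{5}$$
In that case both equal $\sum_{i,j}\sqrt{M_{ij}M_{ji}}$.

(iii) Condition (5) always holds if $m\le2$. If $m\ge3$ and $w^\star$, $h_i$, $\mathrm{Cov}_i(Z)$ are held fixed, it fails for Lebesgue-almost every $(H_1,\dots,H_m)$.

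(iv) For every even $K\ge6$, there is a regular instance with $d=K-1$ and a suitable $b$ on which $\kappa_{\rm ex}=\kappa_{\rm cl}=0$ and $\kappa_{\rm mix}\ge(K/5)\,\kappa_{\rm op}$.

**Example (Three Configurations).** Let $d=2$ and $b=(7/81,7/81)$. Rewards are uniform on $[0,1]$ and independent of $a$. Under each configuration, $a$ is one of two equally likely vectors.

| $i$ | values of $9a$ | $162\,h_i$ | $162\,H_i$ | $\chi_i$ |
|---|---|---|---|---|
| 1 | $(8,0),(0,1)$ | $(8,8)$ | $\mathrm{diag}(64,1)$ | $(1,1)$ |
| 2 | $(5,0),(0,2)$ | $(20,14)$ | $\mathrm{diag}(25,4)$ | $(2,-1)$ |
| 3 | $(2,0),(0,5)$ | $(14,20)$ | $\mathrm{diag}(4,25)$ | $(1,-2)$ |

The three surpluses tie at $p^\star=(1,1)$, and $w^\star$ is uniform. By (2), $\Gamma_j$ is a multiple of $\chi_j\chi_j^\top$, where $\chi_j$ is normal to the side opposite $h_j$ in the triangle $h_1h_2h_3$. Hence
$$\frac{M_{12}M_{23}M_{31}}{M_{13}M_{32}M_{21}}=\frac{257\cdot41\cdot29}{68\cdot41\cdot29}\ne1 .$$
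So an optimal policy cannot settle throughout any neighborhood of this instance.

## 7 Conclusion

On regular instances, the optimal regret of select–observe–admit is logarithmic, and its constant is determined by a testing problem and two scheduling problems. The fluid oracle says how much to use each configuration. Optimal policies must also decide when.

**Limitations and future work.** The error terms are not uniform over instances and can decay slowly. Degenerate saddle points are not covered. Assumption 2 also excludes active configurations that never use some resource. We have no closed form for $\kappa_{\rm op}$ when (5) fails, and we do not model a cost for switching.

---

**Roadmap.** Appendix A collects basic facts, and Appendix B proves Lemma 2. Appendices C and D prove the upper and lower bounds in Theorems 3 and 4, together with Theorem 5(i). Appendix E proves the rest of Theorem 5.

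## A Notation and Preliminaries

Constants $C,c>0$ depend only on the instance, $o(1)$ terms are deterministic, and $|v|_H^2=v^\top Hv$. Each configuration has an i.i.d. tape of requests, which its selections read in order. By Assumption 1 and dominated convergence, $h_\theta(\cdot)=-\nabla g_\theta$ is Lipschitz, and $g_\theta$ is $C^2$ near $p^\star$ with Hessian $H_\theta$ at $p^\star$.

Let $\mathcal G_t$ consist of the history before period $t$ together with $\theta_t$. Put $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal G_t]$ and write
$$a_tx_t=h_{\theta_t}+u_t+\xi_t,\qquad h_{\theta_t}+u_t=\mathbb E[a_tx_t\mid\mathcal G_t].$$

**Lemma 6 (One Period).** With $\theta=\theta_t$:

(a) $|u_t|+\|\mathrm{Cov}(\xi_t\mid\mathcal G_t)-\Sigma_\theta\|\le C\bar\ell_t^{1/2}$.

(b) $\bar\ell_t\ge\langle v,u_t\rangle-\frac12|v|^2_{H_\theta}-o(|v|^2)$ as $v\to0$.

(c) If $x_t=\mathbf 1\{r_t>\langle p,a_t\rangle\}$, then $\bar\ell_t=\frac12|p-p^\star|^2_{H_\theta}+o(|p-p^\star|^2)$.

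*Proof.* The density is bounded, so for every $\epsilon>0$ the decision differs from $\mathbf 1\{r_t>\langle p^\star,a_t\rangle\}$ with probability at most $C\epsilon+\bar\ell_t/\epsilon$. This gives (a). Next,
$$g_\theta(p^\star-v)\ge\mathbb E[(r_t-\langle p^\star-v,a_t\rangle)x_t\mid\mathcal G_t]=g_\theta(p^\star)-\bar\ell_t+\langle v,h_\theta+u_t\rangle,$$
with equality for the threshold rule at $p^\star-v$. Taylor expansion gives (b) and (c). ∎

**The budget determines the remaining counts.** By Assumption 3 there is a linear map $\Lambda$ with $\Lambda(1,h_i)=e_i$ for $i\in A$. Put $n_\tau=\Lambda(\tau,B_\tau)$, so that $n_T=Tw^\star$. Let $N^\leftarrow(\tau)$ count the active selections in the last $\tau$ periods, and let $N_{\rm off}$ count all inactive selections. Since $B_\tau$ is $B_0$ plus the consumption of the last $\tau$ periods,
$$|n_\tau-N^\leftarrow(\tau)|\le C\Big(|B_0|+N_{\rm off}+\big(\tau\textstyle\sum_t|u_t|^2\big)^{1/2}+\big|\sum_{t>T-\tau}\xi_t\big|\Big). \tag{6}$$
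By Lemmas 1 and 6, each of $|B_0|$, $N_{\rm off}$ and $\sum_t|u_t|^2$ has expectation at most $C\,\mathrm{Reg}(T)$.

**Lemma 7 (Positivity and Continuity).**

(a) For $i\in A$ we have $\mathrm{Cov}_i(Z)\succ0$, even with all $d$ coordinates. System (2) is uniquely solvable, and all $M_{ij}>0$.

(b) Each of $\kappa_{\rm ex},\kappa_{\rm op},\kappa_{\rm cl}$ is continuous on the regular instances.

*Proof.* (a) Suppose $c_1Y+\langle c_2,a\rangle\mathbf 1\{r>\langle p^\star,a\rangle\}=c_0$ almost surely. For almost every $a$ with $f_i(\langle p^\star,a\rangle\mid a)>0$, the density is positive on both sides of the threshold. This forces $c_0=c_1=\langle c_2,a\rangle=0$. Thus $c_2^\top H_ic_2=0$, and $c_2=0$.

A solution of the homogeneous system (2) has $\dot p\in S$. Multiplying the second equation by $\dot p$ gives $\dot p=0$. Then $\dot\lambda=0$, and $\dot w=0$ by Assumption 3.

Finally, $P_j\ne0$. If $m\ge2$, taking $\alpha_j=1$ and all other errors zero gives $\langle h_j-h_i,\dot p\rangle=1$ for $i\neq j$. If $m=1$, then $\dot p=H_1^{-1}\beta_1$. So $\Gamma_j\ne0$ and $M_{ij}>0$.

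(b) If $\nu_k\to\nu$, uniqueness makes the saddle points converge, and $A$ and $J$ are eventually unchanged. The Hessian of $g_{k,i}$ is within a factor $1\pm o(1)$ of that of $g_i$ at the same point. So all data converge, and each $\psi_i(n)$ changes by a factor $1+o(1)$ uniformly in $n$.

The function maximized in $\mathcal K_\theta$ is concave in $s$ and vanishes at $0$. Its maximum over $s\le1-\epsilon$ is therefore at least $(1-\epsilon)\mathcal K_\theta$, and this restricted maximum is continuous. Also $\mathcal K_\theta>0$, since the derivative at $0$ is $\Delta_\theta/(1-\lambda)$. ∎

## B Proof of Lemma 2

In both cases $\psi_i$ is nonnegative, nonincreasing in each coordinate, and homogeneous of degree $-1$. Lemma 7(a) also gives $\psi_i\le C\psi_j$.

After $j$ cycles, a letter costs at most $C/(j+1)$. Hence $\Phi(k)=O(\log k)$, and (c) follows by prefixing $L-1$ cycles.

For (b), let $n=\mathbf 1+N(k)$. By monotonicity, $k\min_i\psi_i(n)$ is at most the word's cost. So the $j$-th appended cycle costs $O(\min\{(\log k)/k,\ 1/j\})$. These terms sum to $O(\log\log k)$.

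For (a), apply (b) to an optimal word. The result contains each letter at least $k$ times. Concatenate copies of it, repeating each letter $k^j$ times in copy $j=0,1,\dots$. Copy $j$ starts with $\mathbf 1+N\ge k^j\mathbf 1$. By homogeneity and monotonicity it costs no more than the original. The first $j$ copies have length at least $k^j$, so
$$\limsup_{k'}\frac{\Phi(k')}{\log k'}\le\frac{\Phi(k)+O(\log\log k)}{\log k}.$$
Take the lower limit in $k$. ∎

## C Regret Upper Bound

### C.1 Empirical saddle points

Let $Z_p$ be $Z$ with $p$ in place of $p^\star$. Let $\bar Z_i$ be the sample mean of $Z-\mathbb E_iZ$ for configuration $i$, and put $|\bar Z|=\sum_{i\in A}|\bar Z_i|$.

**Lemma 8.** Suppose each configuration in a set $\Theta'$ has a deterministic number, at least $n$, of samples. Let $\log n\le\omega=o(n)$ and $\varrho=(\omega/n)^{3/4}$. With probability at least $1-Ce^{-\omega}$:

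(a) The sample means of $Z_p$ and $Z_pZ_p^\top$ are within $C\sqrt{\omega/n}$ of their expectations, uniformly over a fixed box of prices.

(b) If $\Theta'\supseteq A$, every empirical saddle point has $\mathrm{supp}\,\hat w=A$ and $\{j:\hat p_j=0\}=J$. Moreover,
$$|\hat p-p^\star|+|\hat w-w^\star|+\max_{i\in A}|\hat h_i(\hat p)-h_i|\le C(|\bar Z|+\varrho)\le C\sqrt{\omega/n},$$
$$\hat p-p^\star=\sum_iP_i\bar Z_i+o(|\bar Z|)+O(\varrho).$$

*Proof.* Start with all $d$ coordinates. Saddle prices satisfy $\langle p,b\rangle\le1$, so they lie in a fixed box. Each entry of $Z_p$ and $Z_pZ_p^\top$ is monotone in $p$ with Lipschitz mean, and $\mathbb E|Z_p-Z_{p^\star}|^2\le C|p-p^\star|$. Apply Bernstein's inequality on a grid of mesh $1/n$, and bracket other prices between grid points. This gives (a) and, uniformly in $p$,
$$|(\hat{\mathbb E}-\mathbb E)(Z_p-Z_{p^\star})|\le C\big(\sqrt{|p-p^\star|\,\omega/n}+\omega/n\big). \tag{7}$$

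Almost surely no $d+1$ samples lie on one hyperplane $r=\langle p,a\rangle$. So the saddle conditions hold for $\hat g,\hat h$ up to $O(1/n)$. By (a), compactness and uniqueness, $(\hat w,\hat p)\to(w^\star,p^\star)$. The strict inequalities at the limit identify $A$ and $J$.

The saddle conditions now reduce to perturbations of the equations
$$g_i(p)=\lambda\ \ (i\in A),\qquad \sum_iw_ih_i(p)=b,\qquad \sum_iw_i=1 \tag{8}$$
in the unknowns $(p,w,\lambda)$. This system is $C^1$, and its derivative is the invertible system (2). The perturbations are $O(\sqrt{\omega/n})$, so the solution moves by that much. By (7), the perturbations then equal those given by $(\alpha_i,\beta_i)=\bar Z_i$, up to $O(\varrho)$. Linearizing gives (b). ∎

Below we bound the terms of Lemma 1. An event of probability $O(1/T)$ contributes $O(1)$. Stages 1 and 2 last $o(T)$ periods, so no budget blocks a request in them.

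### C.2 Screening

**Correctness.** Apply Lemma 8 with $n=L$ and $\omega=2\log T$, for every set $\Theta'$, to the first $L$ samples and to the samples of step 4. If $\tilde A\supseteq A$, or if a test gives up, then $A$ and $J$ are identified correctly.

Suppose $\tilde A\not\supseteq A$. Since $w^\star$ is unique, the fluid value restricted to $\tilde A$ is at most $V-c$. Hence $\langle\tilde p,b\rangle+\tilde\lambda\le V-c+o(1)$. On the other hand, $\langle\tilde p,b\rangle+\max_\theta g_\theta(\tilde p)\ge V$, and $g_i(\tilde p)\le\tilde\lambda+o(1)$ for $i\in\tilde A$. So some $\theta\notin\tilde A$ has $g_\theta(\tilde p)\ge\tilde\lambda$. Its statistic (3) is a nonnegative supermartingale starting at $1$, and reaches $T$ with probability at most $1/T$.

Thus $A$ and $J$ are correct with probability $1-O(1/T)$. The sampling error of the difference quotients is $O(\sqrt{\log T/L}\,\log T)=o(1)$. So all estimates are within $o(1)$, and the estimated costs are $(1+o(1))\psi$.

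**Loss.** The stage lasts $O(L)$ periods. Apply Lemma 8 with $\omega=(\log\log T)^2$ at every sample size in steps 1 and 2. The total failure probability is $o(1/L)$, so failures cost $o(1)$. Otherwise $\tilde A=A$, and the two steps cost
$$O(\sqrt{\log T})+\sum_{n\le L}C\omega/n=o(\log T).$$

For step 3, fix a small $\epsilon>0$, and choose $s_0\in(0,1)$ attaining $\mathcal K_\theta$ up to $\epsilon$. For $s\le s_0$, each factor in (3) is at least $s/s_0$ times its value at $s_0$. So after $k$ samples the integral is at least $s_0/(k+1)$ times the product at $s_0$.

The logarithms of the factors at $s_0$ are bounded, with mean at least $\mathcal K_\theta-2\epsilon$. By Hoeffding's inequality, the test succeeds within $\lceil\log T/(\mathcal K_\theta-3\epsilon)\rceil$ selections, except with probability $T^{-c(\epsilon)}$. Each selection costs $\Delta_\theta+o(1)$. Hence Stage 1 costs at most $(\kappa_{\rm ex}+o(1))\log T$.

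### C.3 Opening

We use Lemma 8 with $\omega=2\log T$. For $n\ge L$ this makes $\varrho^2=o(1/n)$, while $\mathbb E|\bar Z|^2\le C/n$. The Stage 1 price therefore has mean squared error $O(1/L)$, and the first $L$ cycles cost $O(1)$.

Given a correct Stage 1, the later sample sizes $n=L\mathbf 1+N(s-1)$ are deterministic. By Lemmas 6(c) and 8, selecting $i$ has expected loss
$$\tfrac12\mathbb E\Big|\sum_jP_j\bar Z_j\Big|^2_{H_i}+o(1/\min_jn_j)=(1+o(1))\,\psi_i^{\rm op}(n).$$
The last step uses $M_{ij}>0$. By Lemma 2(a,b), Stage 2 costs at most $(\kappa_{\rm op}+o(1))\log T$.

### C.4 Closing

Let $T'=T-O(T_1)$ periods remain, and put $\delta=|\hat p-p^\star|+\max_i|\hat h_i-h_i|$. Write $z_\tau=(y_\tau,v_\tau)$ for the solution of (4), and let
$$G_\tau(y,v)=\tau\sum_iy_i\hat h_i+\hat H(q_\tau)v.$$
The map $G_\tau$ is invertible, $\|G_\tau^{-1}\|\le C/\tau$, and the $v$-component of $G_\tau^{-1}$ is $\hat Q(q_\tau)$. Indeed, $\hat Q(q_\tau)$ annihilates the differences $\hat h_i-\hat h_j$ and inverts $\hat H(q_\tau)$ on $\hat S$.

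**Step 1: the initial state.** Both $B_{T'}$ and $\sum_iq_{T',i}\hat h_i$ equal $Tb+O(T_1)$. So $|z_{T'}|=O(T_1/T)=o(\varepsilon_T)$.

Next write $B_{T'}=Tb-\sum_t(h_{\theta_t}+u_t+\xi_t)$, replace each $h_i$ by $\hat h_i$, and apply $\hat Q(q_{T'})$. This gives
$$|v_{T'}|\le C\delta+\frac CT\Big(L+\Big|\sum u_t\Big|+\Big|\sum\xi_t\Big|\Big),$$
where the sums run over Stage 2 after its first $L$ cycles.

By C.3, $\mathbb E\sum|u_t|^2=O(\log T)$. On the events of Lemma 8, $\sum|u_t|^2\le C\log T\sum1/\min_jn_j=O(\log^2T)$. Each configuration ends Stage 2 with at least $T_1$ samples. Together with Azuma's inequality, this yields an event $\mathcal E$ of probability $1-O(1/T)$, determined by Stages 1 and 2, on which all estimates are accurate and
$$\delta+|v_{T'}|\le T^{-2/5},\qquad T\,\mathbb E[(\delta^2+|v_{T'}|^2)\mathbf 1_{\mathcal E}]=O(\sqrt{\log T}). \tag{9}$$
We work on $\mathcal E$ from now on.

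**Step 2: dynamics.** Before halting, $\pi_\tau+y_\tau$ is a probability vector. Also $B_\tau\ge c\tau\mathbf 1$, because $\Sigma_i\succ0$ implies $h_i>0$. So every request fits the scarce budgets.

We may treat the slack budgets as infinite. In all but $o(T)$ periods, the mean consumption of a slack resource $j$ is at most $\sum_iw_i^\star h_{ij}+o(1)<b_j-c$. By Azuma's inequality its budget binds with probability $O(1/T)$.

The consumption in period $\tau$ equals
$$\sum_i(\pi_\tau+y_\tau)_i\hat h_i+\hat H(\pi_\tau)v_\tau+\rho_\tau+\zeta_\tau,\qquad |\rho_\tau|\le C\delta+o(1)|v_\tau|,$$
where $\zeta_\tau$ is a bounded martingale difference. Subtracting this from (4) gives
$$z_{\tau-1}=z_\tau-G_{\tau-1}^{-1}(\zeta_\tau+\rho_\tau). \tag{10}$$
Set $\zeta_\tau=0$ from the halting period $\tau_h$ onward.

**Step 3: halting is late.** Let $\tau_*$ be the largest $\tau$ with $|\sum_{s>\tau}G_{s-1}^{-1}\zeta_s|>\tau^{-1/3}$, or $0$ if there is none. For each $\tau$, Azuma's inequality bounds the probability of this event by $Ce^{-c\tau^{1/3}}$. So $\mathbb E\tau_*\le C$.

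For $\tau>\tau_*$ and $\tau\ge\tau_h$, (10) gives
$$|z_\tau-z_{T'}|\le\tau^{-1/3}+C\delta\log T+o(1)\sum_{s>\tau}|v_s|/s.$$
By (9) and downward induction, both $|v_\tau|$ and $|z_\tau-z_{T'}|$ are at most $3\tau^{-1/3}$. Hence $\tau_h\le\max\{\tau_*,C\varepsilon_T^{-3}\}$. The remaining periods and the leftover cost at most $C\tau_h$, which has expectation $O(\log^{3/4}T)$.

**Step 4: the price is almost a martingale.** Put $v^\circ_\tau=-\sum_{s>\tau}\hat Q(q_{s-1})\zeta_s$ and $\|v\|^2=\mathbb E[\mathbf 1_{\mathcal E}\sum_{\tau>\tau_h}|v_\tau|^2]$. Then $\|v^\circ\|^2=O(\log T)$. For $\tau>\tau_h$, (10) gives
$$|v_\tau-v_\tau^\circ|\le|v_{T'}|+C\sum_{s>\tau}\frac{\delta+o(1)|v_s|}{s}.$$
Hardy's inequality states that $\sum_\tau(\sum_{s\ge\tau}\alpha_s/s)^2\le4\sum_s\alpha_s^2$. With (9), it gives $\|v-v^\circ\|\le O(\log^{1/4}T)+o(1)\|v\|$. Therefore $\|v-v^\circ\|=o(\sqrt{\log T})$.

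**Step 5: the loss.** By Lemma 6(c), (9) and Step 4, the loss before halting is at most $o(\log T)$ plus
$$\tfrac12\sum_\tau\mathbb E|v_\tau^\circ|^2_{\hat H(\pi_\tau)}=\tfrac12\sum_s\mathbb E\,\zeta_s^\top\hat Q(q_{s-1})\zeta_s .$$
The identity uses orthogonality of increments, $\sum_{\tau<s}\pi_\tau=q_{s-1}$, and $\hat Q\hat H\hat Q=\hat Q$.

The differences between the configurations' mean consumptions are within $o(1)$ of $\hat S^\perp$. So the $s$-th term on the right is at most $\sum_i\pi_{s,i}\psi_i^{\rm cl}(q_{s-1})+o(1)/s$, and it vanishes for $s\le1/\varepsilon_T$.

For $1/\varepsilon_T<s\le T_1$, we have $|q_{s-1}-\mathbf 1-N(s-1)|=o(s)$, where $N$ counts the closing word. The term is then at most $\psi^{\rm cl}_{i_s}(\mathbf 1+N(s-1))+o(1)/s$. The periods $s>T_1$ add $O(\log(T/T_1))$. Hence Stage 3 costs at most $(\kappa_{\rm cl}+o(1))\log T$, which proves Theorem 4(i).

If the distributions are known, run Stage 3 alone with the true values. Then $\delta=0$ and $v_T=0$, and the same argument gives the achievability half of Theorem 3. ∎

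## D Regret Lower Bound

### D.1 Closing

**Proposition 9.** If a policy has regret $O(\log T)$ at a regular instance, then $\mathbb E\sum_{t>T/2}\ell_t\ge(\kappa_{\rm cl}-o(1))\log T$ there.

*Proof.* Index periods by the number $\tau$ remaining, from $T_2=\lceil T/2\rceil$ down to $1$. Let $L=\lceil\log^4T\rceil$, and choose $c_0>0$ with $H_i\succeq2c_0I$ for $i\in A$.

**A dual martingale.** Set $v_{T_2}=0$ and $v_{\tau-1}=v_\tau-Q_\tau\xi_\tau$. Here $Q_\tau=Q(n_\tau)$ if
$$\tau>L,\qquad H(n_\tau)\succeq c_0\tau I,\qquad |v_\tau|\le1/\log T,$$
and $Q_\tau=0$ otherwise. Then $v_\tau$ is a martingale in $S$, with $|v_\tau|\le2/\log T$ and $\mathbb E|v_\tau|^2\le C/\max\{\tau,L\}$. Define
$$W_\tau=\langle v_\tau,B_\tau-\tau b\rangle-\tfrac12v_\tau^\top H(n_\tau)v_\tau .$$

Suppose $\theta_\tau=i\in A$. Then $\langle v_\tau,h_i-b\rangle=0$ and $n_\tau-n_{\tau-1}=e_i+\Lambda(0,u_\tau+\xi_\tau)$. Put $C_\tau=\mathrm{Cov}(\xi_\tau\mid\mathcal G_\tau)$. Expanding, and using $Q_\tau H(n_\tau)Q_\tau=Q_\tau$, we obtain
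$$\mathbb E[W_\tau-W_{\tau-1}\mid\mathcal G_\tau]=\langle v_\tau,u_\tau\rangle-\tfrac12|v_\tau|^2_{H_i}-\tfrac12\mathrm{tr}(Q_\tau C_\tau)+O\big(|v_\tau|^2|u_\tau|+|v_\tau|\|Q_\tau\|+\|Q_\tau\|^2\big).$$
The error terms have total expectation $O(1)$. In an inactive period the left side is $O(1/\log T)$, so such periods also contribute $O(1)$. Moreover, $W_{T_2}=0$ and $\mathbb E|W_0|\le C\,\mathbb E|B_0|/\log T=O(1)$.

Apply Lemma 6(b) and sum over $\tau$. By Lemma 6(a), replacing $C_\tau$ by $\Sigma_{\theta_\tau}$ costs at most $C\,\mathbb E\sum_{\tau>L}\bar\ell_\tau^{1/2}/\tau=o(1)$. Therefore
$$\mathbb E\sum_{\tau\le T_2}\ell_\tau\ \ge\ \tfrac12\,\mathbb E\sum_{\tau:\,\theta_\tau\in A}\mathrm{tr}(Q_\tau\Sigma_{\theta_\tau})-o(\log T). \tag{11}$$

**Reduction to a word.** By the inequalities of Markov, Azuma and Doob, the following hold with probability tending to one:

- $|B_0|+N_{\rm off}+\sum_t|u_t|^2\le\log^2T$;
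- $|\sum_{s\le\tau}\xi_s|\le\sqrt\tau\log T$ for all $\tau$;
- $\max_\tau|v_\tau|\le1/\log T$.

On this event, (6) gives $|n_\tau-N^\leftarrow(\tau)|=o(\tau)$ for $\tau>L$. So for these $\tau$ we have $Q_\tau=Q(n_\tau)$ and
$$\tfrac12\mathrm{tr}(Q_\tau\Sigma_i)\ge(1-o(1))\,\psi_i^{\rm cl}(\mathbf 1+N^\leftarrow(\tau)).$$
The active selections with $L<\tau\le T_2$, read in increasing $\tau$, form a word of length at least $T/3$. Apply Lemma 2(c) with $L+2$ in place of $L$. The terms in (11) are nonnegative off the event, so the claim follows. ∎

Applied to informed policies within $1$ of optimal, Proposition 9 completes the proof of Theorem 3.

### D.2 Exploration

**Proposition 10.** If a policy has regret $O(\log T)$ at every regular instance, then $\mathbb E\sum_t\Delta_{\theta_t}\ge(\kappa_{\rm ex}-o(1))\log T$ at each of them.

*Proof.* Fix $\theta\notin A$ and $\epsilon>0$. We change only $\mathcal D_\theta$, so as to obtain a *regular* instance in which $\theta$ is active. Steps 1 and 2 keep all $d$ coordinates.

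**Step 1: an alternative distribution.** Let $X_s=1+s(\lambda-Y)/(1-\lambda)$ and $\varphi(s)=\mathbb E_\theta\log X_s$. Take $s$ to be the maximizer of $\varphi$ in $(0,1)$, or close to $1$ if there is none. Then
$$\mu=1-\mathbb E_\theta[1/X_s]=s\varphi'(s)\ge0.$$
Consider the law $X_s^{-1}\mathcal D_\theta$ plus a mass $\mu$ at $(r,a)=(1,0)$. It gives $\lambda-Y$ the mean $(1-\lambda)\mu(1/s-1)$, which is zero or arbitrarily small.

Spread the point mass uniformly over a small box, and mix in a little of the uniform law on $[0,1]^{1+d}$. Then mix in a little of the box law or of $\mathcal D_\theta$, to make the mean of $Y$ exactly $\lambda$. The result $\mathcal D'$ satisfies Assumption 1 and has a positive definite Hessian at $p^\star$. It dominates nearly all of $X_s^{-1}\mathcal D_\theta$, so we can ensure $\mathrm{KL}(\mathcal D_\theta\|\mathcal D')\le\mathcal K_\theta+\epsilon$.

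As in Lemma 7, $Z$ has positive definite covariance under $\mathcal D'$. Choose a bounded continuous $\phi$ close to $Z$ in $L^2(\mathcal D')$. By the inverse function theorem, the tilts proportional to $e^{\langle\eta,\phi\rangle}\mathcal D'$ realize all nearby values of $\mathbb EZ$. So for any $h^0$ in a small open set and all small $\delta\ge0$, there is a tilt $\mathcal D^\delta$, continuous in $\delta$, with
$$\mathbb EZ=(\lambda+\delta,h^0),\qquad \mathrm{KL}(\mathcal D_\theta\|\mathcal D^\delta)\le\mathcal K_\theta+2\epsilon.$$

**Step 2: regularity.** At a price $p$, give configuration $i$ the column $(1,h_i(p))$ and resource $j$ the column $(0,e_j)$. Call a column *tight* if its configuration maximizes the surplus, or if its resource has price zero. The saddle conditions write $(1,b)$ as a nonnegative combination of tight columns. Assumption 3 says that the tight columns are independent and that all their coefficients are positive. Let $\mathcal C$ index the tight columns of $\nu$.

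At $\delta=0$, $p^\star$ is still the only saddle price. So the saddle prices $p^\delta$ tend to $p^\star$, and for small $\delta$ only $\mathcal C\cup\{\theta\}$ can be tight. Assumptions 1 and 2 hold at $p^\delta$ by continuity.

For $\delta>0$, $\theta$ has positive weight. Otherwise we would have a saddle point of the instance without $\theta$. That forces $p^\delta=p^\star$, where $\theta$ is strictly best, a contradiction.

*Case $|\mathcal C|\le d$.* Choose $(1,h^0)$ outside the span of the columns in $\mathcal C$. The enlarged set of columns stays independent at $p^\delta$, and the coefficients on $\mathcal C$ tend to their old positive values. So Assumption 3 holds.

*Case $|\mathcal C|=d+1$.* Choose $h^0$ so that $(1,b)$ and any $d$ of the $d+2$ columns are independent. This excludes only finitely many hyperplanes, and it persists at $p^\delta$. So at least $d+1$ coefficients are positive. The equations making all of $\mathcal C$ tight have $p^\star$ as an isolated solution, and $\theta$ is strictly best there. Hence exactly $d+1$ columns are tight. They are independent, since otherwise $d$ of them would span $(1,b)$. Again Assumption 3 holds.

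**Step 3: change of measure.** Fix a small $\delta>0$, and let $E=\{N_\theta(T)\le\sqrt T\}$. Under the alternative, (6) with $\tau=T$ gives $\mathbb E^\delta(N_\theta(T)-Tw^\delta_\theta)^2=O(T\log T)$. Here we used that $|B_0|$ and $N_{\rm off}$ are $O(T)$. So $\mathbb P^\delta(E)=O(\log T/T)$, whereas $\mathbb P(E)\to1$. The chain rule and data processing (Garivier et al., 2019) give
$$(\mathcal K_\theta+2\epsilon)\,\mathbb EN_\theta(T)\ \ge\ \mathbb P(E)\log\frac1{\mathbb P^\delta(E)}-\log2=(1-o(1))\log T .$$
Let $\epsilon\to0$ and sum over $\theta$. ∎

### D.3 Opening

**Proposition 11.** Let $\nu$ be regular and $0<\epsilon<1$. Every neighborhood of $\nu$ contains a family $\{\nu_\eta\}$ of regular instances with the following property. For any policy with regret $O(\log T)$ on each of them, $O_T(\eta)=\mathbb E_\eta\sum_{t\le T/2}\ell_t$ satisfies
$$\sup_\eta\limsup_T\frac{O_T(\eta)}{\log T}\ge(1-\epsilon)^4\kappa_{\rm op}(\nu).$$
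If the policy settles on each of them, the same holds with $\kappa_{\rm mix}(\nu)$.

*Proof.* For $j\in A$, choose a bounded continuous $\phi_j$ close to $Z$ in $L^2(\mathcal D_j)$. Let $\mathcal D_{j,\eta}\propto e^{\langle\eta_j,\phi_j\rangle}\mathcal D_j$, where $\eta=(\eta_j)_j$ ranges over a small cube $\mathcal Q$ centered at $0$.

By the implicit function theorem applied to (8), $\nu_\eta$ is regular with the same $A$ and $J$. Its price $p(\eta)$ is $C^1$, with $\partial_jp(0)=P_j\mathrm{Cov}_j(Z,\phi_j)$. Put
$$I_j(\eta)=\mathrm{Cov}_{j,\eta}(\phi_j),\qquad \Gamma_j(\eta)=\partial_jp\;I_j^{-1}\,\partial_jp^\top.$$
Choose the $\phi_j$, and then $\mathcal Q$, so that throughout $\mathcal Q$:

- $\frac12\mathrm{tr}(H_i\Gamma_j(\eta))\ge(1-\epsilon)M_{ij}$;
- $d\mathcal D_{j,\eta}/d\mathcal D_j\ge1-\epsilon$;
- $p(\eta)$ lies in a fixed closed ball on which $\nabla^2g_i\succeq(1-\epsilon)H_i$ for all $i\in A$.

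**Step 1: an admission rule is an estimator.** Suppose $\theta_t=i\in A$. Let $x(r,a)$ be the acceptance probability given $\mathcal G_t$, which does not depend on $\eta$. Under the untilted law, define
$$\mathcal L(p)=\mathbb E_i\big[(r-\langle p,a\rangle)_+-(r-\langle p,a\rangle)\,x(r,a)\big].$$
The integrand is nonnegative, and $\mathcal L$ is $g_i$ plus an affine function. Let $\check p_t$ minimize $\mathcal L$ over the ball. Then the loss under $\nu_\eta$ satisfies
$$\bar\ell_t(\eta)\ge(1-\epsilon)\,\mathcal L(p(\eta))\ge\tfrac12(1-\epsilon)^2\,|p(\eta)-\check p_t|^2_{H_i}. \tag{12}$$

**Step 2: posterior spread.** Draw $\eta$ uniformly from $\mathcal Q$. Let $\rho^n$ be the posterior given the first $n_j$ entries of each active tape $j$. It is a product over $j$.

Each factor is a regular exponential-family posterior under a flat prior. By the strong law and Laplace's method, almost surely the maximum likelihood estimate $\hat\eta_j$ tends to $\eta_j$. Likewise, the posterior law of $\sqrt{n_j}(\eta_j'-\hat\eta_j)$ tends to $\mathcal N(0,I_j(\eta)^{-1})$.

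We claim that almost surely there are $n_*$ and $\delta_*>0$ such that
$$\int_G\tfrac12|p(\eta')-y|^2_{H_i}\,\rho^n(d\eta')\ge(1-\epsilon)^2\psi_i^{\rm op}(n) \tag{13}$$
for all $n\ge n_*\mathbf 1$, all $i$ and $y$, and all sets $G$ with $\rho^n(G)\ge1-\delta_*$.

If not, take counterexamples with $n_{\min}=\min_jn_j\to\infty$ and $\rho^n(G)\to1$. Pass to a subsequence along which $i$ is fixed and each $n_{\min}/n_j$ has a limit $c_j$. Under $\rho^n$ conditioned on $G$, the vector $\sqrt{n_{\min}}(p(\eta')-p(\hat\eta))$ converges weakly to a centered Gaussian with covariance $\sum_jc_j\Gamma_j(\eta)$. Shifting a centered Gaussian only increases its mean square. By Fatou's lemma, $n_{\min}$ times the left side of (13) has lower limit at least $(1-\epsilon)\sum_jc_jM_{ij}$. Since $\sum_jc_jM_{ij}>0$, this is a contradiction.

**Step 3: summation.** Hide the first $L=\lceil\log T\rceil$ entries of each active tape from the policy. Condition on them and on $\mathcal G_t$. The policy's choices contribute no factor to the likelihood, so the posterior is $\rho^{n(t)}$, where $n_j(t)=L+N_j(t-1)$.

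Let $\gamma'$ exceed the supremum in the statement, and put $G_T=\{\eta:O_T(\eta)\le\gamma'\log T\}$. Its prior mass tends to one. The process $\rho^{n(t)}(G_T^c)$ is a nonnegative martingale, so its maximum tends to zero in probability. Thus (13) applies to $G_T$ at every $t$, on an event $E_T$ of probability tending to one. With (12),
$$\gamma'\log T\ \ge\ \mathbb E\sum_{t\le T/2}\int_{G_T}\bar\ell_t(\eta')\,\rho^{n(t)}(d\eta')\ \ge\ (1-\epsilon)^4\,\mathbb E\Big[\mathbf 1_{E_T}\sum_{t\le T/2,\ \theta_t\in A}\psi^{\rm op}_{\theta_t}(n(t))\Big].$$
With probability tending to one, the last sum has at least $T/3$ terms. Lemma 2(c) then bounds it below by $(\kappa_{\rm op}-o(1))\log T$.

Now suppose the policy settles at $\nu_\eta$ with limit $w$. Logarithmic regret forces $w$ to be supported on $A$. Fix $\delta>0$. With probability tending to one, $n_j(t)\le(w_j+\delta)t$ for $T^\delta\le t\le T/2$. Summation by parts also gives
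$$\sum_{T^\delta\le t\le T/2}\frac{\mathbf 1\{\theta_t=i\}}{t}\ge((1-\delta)w_i-\delta)\log T$$
with probability tending to one. So the sum of opening costs, divided by $\log T$, is at least $\sum_{i,j}M_{ij}((1-\delta)w_i-\delta)_+/(w_j+\delta)$. As $\delta\to0$, this has lower limit at least $\kappa_{\rm mix}$, and it diverges if some active $w_j$ is zero. Averaging over $\eta$ proves the second claim. ∎

### D.4 Proofs of Theorem 4(ii) and Theorem 5(i)

By Lemma 1 and Propositions 9 and 10, each $\nu_\eta$ satisfies
$$\limsup_T\frac{O_T(\eta)}{\log T}\le(\gamma-\kappa_{\rm ex}-\kappa_{\rm cl})(\nu_\eta).$$
By semicontinuity and Lemma 7(b), in a small enough neighborhood the right side is at most $(\gamma-\kappa_{\rm ex}-\kappa_{\rm cl})(\nu)+\epsilon$. Apply Proposition 11 and let $\epsilon\to0$. ∎

## E Proof of Theorem 5(ii)–(iv)

**Geometric blocks.** Fix $w>0$ and $R>1$, and put $F_{ij}=M_{ij}w_i/w_j$. In round $k$, raise the counts $n_1,\dots,n_m$ in turn, each from $\lceil R^kw_i\rceil$ to $\lceil R^{k+1}w_i\rceil$. While $n_i$ is being raised, the counts with $j<i$ have already been multiplied by $R$. Computing the limiting cost of a round gives
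$$\kappa_{\rm op}\le\mathrm{tr}\,M+\frac{(R-1)\sum_{i<j}F_{ij}+(1-1/R)\sum_{i>j}F_{ij}}{\log R}. \tag{14}$$
This holds for every ordering of $A$.

**Part (ii).** Let $w$ attain $\kappa_{\rm mix}$, and let $R=e^s$. The right side of (14) is
$$\kappa_{\rm mix}+\frac s2\sum_{i<j}(F_{ij}-F_{ji})+O(s^2).$$
Hence $\kappa_{\rm op}\le\kappa_{\rm mix}$.

Suppose (5) fails. Then $F$ is not symmetric, because $F$ and $M$ have the same products around cycles. Swapping two adjacent labels $i,j$ changes the displayed sum by $\pm2(F_{ij}-F_{ji})$, so some ordering makes it nonzero. Reversing an ordering changes its sign. Thus some ordering and a small $s>0$ give $\kappa_{\rm op}<\kappa_{\rm mix}$.

Suppose (5) holds. Then $w_i=\sqrt{M_{1i}/M_{i1}}$ gives $F_{ij}=\sqrt{M_{ij}M_{ji}}$, so $\kappa_{\rm mix}\le\sum_{i,j}\sqrt{M_{ij}M_{ji}}$. It remains to bound $\kappa_{\rm op}$ below by the same sum.

Take an optimal word of length $k$ followed by $k$ cycles, and interpolate its counts linearly. All counts start at $1$ and end between $k$ and $(m+1)k+1$. By monotonicity, the cost is at least $\int\sum_{i,j}M_{ij}\,dn_i/n_j$. For $i\ne j$, put $\varrho=\sqrt{M_{ij}/M_{ji}}\;n_i/n_j$. Then
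$$M_{ij}\frac{dn_i}{n_j}+M_{ji}\frac{dn_j}{n_i}=\sqrt{M_{ij}M_{ji}}\,\big[(\varrho+\varrho^{-1})\,d\log n_j+d\varrho\big].$$
Since $\varrho$ is bounded at both endpoints, this integrates to at least $2\sqrt{M_{ij}M_{ji}}\log k-O(1)$. Each diagonal term gives at least $M_{ii}\log k$. Lemma 2(b) finishes the proof.

**Part (iii).** Condition (5) is trivial when two indices coincide. For $m\ge3$, the expression $M_{12}M_{23}M_{31}-M_{13}M_{32}M_{21}$ is a rational function of $(H_1,\dots,H_m)$, defined whenever $H(w^\star)\succ0$.

Evaluate it at $H_1=zz^\top$, where $z=h_1-h_3$, with $H_i=I$ for $i>1$. By (2), $z^\top P_2=0$ and $z^\top P_3\ne0$. So $M_{12}=0$, while $M_{13},M_{32},M_{21}>0$. The function is not identically zero, and hence vanishes only on a null set.

**Part (iv).** Let $m=K=d+1$ and $p^\star=\mathbf 1/(2d)$. Choose affinely independent vectors $h_i$, within $0.01$ coordinatewise of $0.3\cdot\mathbf 1$ for odd $i$ and of $0.4\cdot\mathbf 1$ for even $i$. Let $b$ be their average. With indices modulo $m$, put $z_i=\pm(h_{i-1}-h_{i-2})$, with the sign that makes it positive. Configuration $i$ produces two equally likely kinds of request:

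- $a$ is uniform on a small cube centered at $z_i$, and $r-\langle p^\star,a\rangle$ is uniform on $[-0.01,0.01]$;
- $a=2h_i-z_i/2$, and $r-\langle p^\star,a\rangle$ is uniform on $[1/4,1/2]$.

All values lie in the required ranges, $h_i(p^\star)=h_i$, and $Y$ has the same law under every configuration. The instance is regular, every configuration is active, and $S=\{0\}$. So $\kappa_{\rm ex}=\kappa_{\rm cl}=0$.

Here the first equations of (2) determine $\dot p$. They give $\Gamma_j=\mathrm{Var}(Y)\chi_j\chi_j^\top$, where $\langle\chi_j,h_k-h_l\rangle=\mathbf 1\{k=j\}-\mathbf 1\{l=j\}$. As the cubes shrink, $H_i\to25z_iz_i^\top$. Up to a common factor, therefore,
$$M_{ij}\to\mathbf 1\{j\equiv i-1\text{ or }j\equiv i-2 \pmod m\}.$$
The arithmetic–geometric mean inequality on these $2m$ entries gives $\kappa_{\rm mix}\ge2m-o(1)$. Taking $w_i=2^i$ and $R=2^m$ in (14) gives $\kappa_{\rm op}\le6/\log2+o(1)$. Since $(\log2)/3>1/5$, small enough cubes give $\kappa_{\rm mix}\ge(K/5)\,\kappa_{\rm op}$. ∎
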